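\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EH}{\mathcal{E}_H}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax Rates for the Drift of a Fractional Poisson Ornstein-Uhlenbeck Process Observed with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ornstein-Uhlenbeck process driven by fractional Poisson noise, with Hurst index $H\in(1/2,1)$ and intensity $\lambda=\lambda_m$, is observed at $m$ equispaced times of $[1,2]$ with independent Gaussian errors of fixed variance $\sigma^2$. Only the drift is unknown, and it lies in a compact interval. Put $k=(m/\sigma^2)^{1/(2H+1)}$. For $(\log m)^{22}\le\lambda\le k$, the minimax rate is $\max\{m^{-1/2},(\lambda/m)^{1/(2H)}\}$ up to logarithmic factors. For $\lambda\sim\beta k\log k/\EH$ with $0<\beta<1$, it is $k^{-1+\beta/2+o(1)}$, where $\EH$ is the value of a variational problem over complex-valued paths. For $\beta>2$ no estimator is uniformly consistent. For $1\le\beta\le2$ we obtain only a lower bound.
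\end{abstract}

\section{Introduction}

Two objects are called the fractional Poisson process. That of Laskin \cite{Las} is a counting process. That of Wang, Wen and Zhang \cite{Wan}, which concerns us here, is the integral of the kernel of fractional Brownian motion (fBm) against a normalized compensated Poisson process. Its covariance is that of fBm for every intensity $\lambda$, so any effect of $\lambda$ on inference lies beyond second order methods.

Araya, Bahamonde, Roa and Torres \cite{ABRT} considered the estimation of $\theta$ in
\begin{equation}\label{ou}
dX_t=\theta X_t\,dt+dN^H_t,\qquad X_0=0.
\end{equation}
Following \cite{BTT,RTT}, they replace the noise by a random walk and take $m^\alpha$ steps of size $1/m$. They state the conditional consistency of two estimators for $\alpha>3/2$, and for $\alpha>1$ when $\lambda=m\ln2$. In both cases the time horizon tends to infinity, which for fBm is unavoidable \cite{KLB}. We ask what can be achieved on a bounded window, and how this depends on $\lambda$.

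In the random walk model each innovation takes two values, so two exact observations leave only finitely many candidates for $\theta$. We therefore put the question for the process (\ref{ou}) itself, observed with errors. We have found no published lower bound for this problem. The closest work follows two directions.
\begin{itemize}
\item Exploiting a discrete input. Gamboa and Gassiat \cite{GG} recover an autoregression with finitely valued innovations exactly, and Gassiat and Gautherat \cite{GG2} treat noisy observations. Brockwell, Davis and Yang \cite{BDY} use the monotonicity of the driving process of a Markov Ornstein-Uhlenbeck model. Our estimators share the principle of inverting the filter and then looking for the structure of the input.
\item Passing from Poisson to Gaussian behaviour. Duval and Hoffmann \cite{DH} follow the information on the intensity of a compound Poisson process across sampling scales, with independent increments and no errors. The scale $m^{1/(2H+1)}$ is the one that governs fBm observed with noise \cite{GH}.
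\end{itemize}

We prove a lower bound valid for every $\lambda$. We match it, up to factors $m^{o(1)}$, from polylogarithmic intensities up to any fixed fraction of $k\log k/\EH$, where $k\asymp m^{1/(2H+1)}$. For $\lambda\gg k$ individual jumps are hidden by the errors. Nevertheless the integer values of the Poisson process leave a trace whose size is about $e^{-\EH\lambda/k}$ in the Fisher information, and we identify the constant $\EH$. There are three difficulties.
\begin{itemize}
\item The likelihood is not explicit. We construct a score from its chaos expansion.
\item The information to be bounded is exponentially small. We reach the exact exponent by taking a logarithm in a Banach algebra of chaos expansions, and by truncating it at the optimal order.
\item The unobserved past contributes a large unknown function. It is analytic, while the regressor of $\theta$ is rough, and this separates the two.
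\end{itemize}
That integrality appears through kinks of a sine-Gordon type energy is familiar from statistical mechanics (see \cite{FS}), and optimal truncation is a classical device of asymptotic analysis.

Section 2 describes the model, the estimators and the results. Section 3 contains the proofs, and Section 4 discusses their scope.

\section{Preliminaries and main results}

\subsection{Fractional Poisson process}

Let $a=H-1/2\in(0,1/2)$. Let $N$ be a Poisson process of intensity $\lambda$, and $q_t=(N_t-\lambda t)/\sqrt\lambda$. The fractional Poisson process is $N^H_t=\int_0^tG_0(t,s)\,dq_s$, and the solution of (\ref{ou}) is $X_t=\int_0^tG_\theta(t,s)\,dq_s$, where
\[
G_\theta(t,s)=\frac{s^{-a}}{\Gamma(a)}\int_s^te^{\theta(t-u)}u^a(u-s)^{a-1}\,du\quad(s<t),
\]
and $G_\theta(t,s)=0$ for $s\ge t$. The paths are absolutely continuous. On $[0,2]$ we have $\E|X_t-X_s|^2\le C|t-s|^{2H}$, uniformly in $\lambda$ and locally uniformly in $\theta$.

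We write $I^a_\pm$ and $D^a_\pm$ for the Riemann-Liouville integrals and derivatives, $\langle\cdot,\cdot\rangle$ for the \emph{bilinear} $L^2$ pairing, and $\|f\|_{\dot H^a}^2=\frac1{2\pi}\int|\omega|^{2a}|\hat f(\omega)|^2d\omega$. Put
\[
d_s(u)=\frac{(u-s)_+^a-u_+^a}{\Gamma(1+a)},\qquad \hat d_s(\omega)=(e^{-i\omega s}-1)(i\omega)^{-1-a}.
\]
Plancherel's formula gives the following facts.
\begin{itemize}
\item[(i)] For $y\in L^2(\R)$, the function $s\mapsto\langle d_s,y\rangle$ is $H$-H\"older with constant $C\|y\|$. Its derivative is $-I^a_-y$, which has $\dot H^a$ norm $\|y\|$. In particular, the $d_s$ span a dense subspace of $L^2(\R)$.
\item[(ii)] For $f\in H^1(\R)$, the function $y=-D^a_-f$ satisfies $\langle d_s,y\rangle=\int_0^sf$ and $\|y\|\le\|f\|^{1-a}\|f'\|^a$.
\end{itemize}

A \emph{kink} is a smooth function $\varphi:\R\to\mathbb C$ equal to $0$ on a right half-line and to $2\pi in$ on a left half-line, for some integer $n\ne0$. We define
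\begin{equation}\label{energy}
\mathcal E(\varphi)=\int_\R|e^{\varphi(s)}-1|^2ds+\|\varphi'\|_{\dot H^a}^2,\qquad \EH=\inf_{\varphi\ \mathrm{kink}}\mathcal E(\varphi).
\end{equation}
Every kink has a point where $|e^\varphi-1|\ge1$, and kinks of bounded energy are uniformly H\"older. Hence $0<\EH<\infty$.

\subsection{Parameter estimation in the Ornstein-Uhlenbeck process}

We observe
\begin{equation}\label{obs}
Y_j=X_{1+j/m}+\sigma\xi_j,\qquad1\le j\le m,
\end{equation}
where the $\xi_j$ are independent standard normal variables, independent of $N$. The parameter $\theta$ lies in a compact interval $\Theta$ of positive length. The values $H$, $\sigma>0$ and $\lambda=\lambda_m$ are known, and estimators may be randomized. Put
\[
\eps=\sigma/\sqrt m,\qquad k=\eps^{-2/(2H+1)},\qquad\rho=\lambda/k,\qquad\LL=\log m .
\]
By Lemma \ref{white} below, we may work with the observation
\begin{equation}\label{wn}
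dY_t=X_t\,dt+\eps\,dW_t,\qquad1\le t\le2,
\end{equation}
where $W$ is a two-sided Brownian motion independent of $N$.

The inverse kernel of fBm (see \cite{NVV}) is
\[
\Lambda(t,u)=\frac{u^{-a}}{\Gamma(1-a)}\Big[t^a(t-u)^{-a}-a\int_u^ts^{a-1}(s-u)^{-a}ds\Big]=(t-u)^{-a}\Lambda_0(t,u).
\]
Here $\Lambda_0$ is smooth on $(0,\infty)^2$ and $\Lambda_0(t,t)=1/\Gamma(1-a)$. Fix a smooth $\chi$ vanishing on a neighbourhood of $(-\infty,1]$ and equal to $1$ on $[5/4,\infty)$. Let $b_1=\chi(u)\Lambda_0(t,u)$, $b_2=(\partial_t+\partial_u)b_1$, and
\[
\mathcal K_if(t)=\int_1^t(t-u)^{-a}b_i(t,u)f(u)\,du .
\]
When $f=\dot Y$ or $\dot W$, this is a stochastic integral. From the data we form a distribution and a function:
\[
\Phi=\lambda t+\sqrt\lambda\,\big[(\mathcal K_1\dot Y)'-\mathcal K_2\dot Y\big],\qquad \bar V(t)=\frac1\eps\int_{t-\eps}^t\mathcal K_1\dot Y .
\]
Let $I=[3/2,7/4]$, let $\mathcal P$ be the polynomials on $I$ of degree at most $\lceil\LL^2\rceil$, and set
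\[
\mathcal G=\{\vartheta\sqrt\lambda\,\bar V+P:\ \vartheta\in\Theta,\ P\in\mathcal P,\ \|P\|_\infty\le m\}.
\]
Each estimator selects $\hat g\in\mathcal G$ and returns its coefficient $\vartheta$. We write $\kappa_h=h^{-1}\kappa(\cdot/h)$.

\subsubsection{Least squares modulo one}
Let $\kappa$ be a smooth probability density supported in $[0,1]$ and symmetric about $1/2$. Let $\Upsilon$ be smooth, even, $1$-periodic, positive outside $\Z$, and equal to $x^2$ on $[-1/4,1/4]$. With $h=(\lambda\eps^2)^{1/(2H)}\LL^{146}$, the estimator $\hat\theta_1$ minimizes $\int_I\Upsilon(\Phi*\kappa_h-g)$ over $\mathcal G$.

\subsubsection{The kink estimator}
Given $E>\EH$, take a kink $\varphi$ with $\mathcal E(\varphi)\le E$, vanishing on $[0,\infty)$, with left limit $2\pi in$. Put $\kappa(s)=-\varphi'(-s)/(2\pi in)$, $y=-D^a_-\varphi'$ and $h=1/k$. Define
\[
\mathcal Z_t=\exp\Big(2\pi in\,\Phi*\kappa_h(t)-\rho\int(e^\varphi-1)-\frac\rho2\int y^2\Big).
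\]
The estimator $\hat\theta_2$ maximizes $\operatorname{Re}\int_I\mathcal Z_te^{-2\pi ing(t)}dt$ over $\mathcal G$.

\subsection{Main results}

For $E>0$ let
\[
r_m(E)=\begin{cases}\max\{\eps,\ (\lambda\eps^2)^{1/(2H)}\},&\lambda\le k,\\[2pt] \min\{1,\ k^{-1}e^{E\lambda/(2k)}\},&\lambda>k.\end{cases}
\]

\begin{thm}\label{lower}
Let $0<E<\EH$. There is $c>0$ such that, in the model (\ref{obs}), for all large $m$ and all $\lambda>0$,
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\big(|\hat\theta-\theta|\ge c\,r_m(E)\big)\ge1/3 .
\]
\end{thm}

\begin{thm}\label{upper}
Let $E>\EH$ and $0<\beta<1$, and assume $(\log m)^{22}\le\lambda\le\beta k\log k/E$. There are an absolute constant $C_0$ and an estimator in the model (\ref{obs}) such that
\[
\sup_{\theta\in\Theta}\mathbb P_\theta\big(|\hat\theta-\theta|\ge(\log m)^{C_0}r_m(E)\big)\longrightarrow0 .
\]
\end{thm}

Letting $E$ approach $\EH$ from either side gives the following.

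\begin{cor}\label{cor}
In the model (\ref{obs}), with rates understood in probability:
\begin{enumerate}
\item If $\lambda=m^\gamma$ with $0<\gamma\le1/(2H+1)$, the minimax rate is, up to logarithmic factors, $m^{-1/2}$ for $\gamma\le1-H$ and $m^{-(1-\gamma)/(2H)}$ for $\gamma\ge1-H$.
\item Let $\lambda\sim\beta k\log k/\EH$. For $0<\beta<1$ the minimax rate is $k^{-1+\beta/2+o(1)}$. A uniform error $o(\lambda^{-1/2})$, smaller than one jump of $q$, is attainable if $\beta<1$ and unattainable if $\beta>1$.
\item If $\liminf\lambda\EH/(k\log k)>2$, no estimator is uniformly consistent.
\end{enumerate}
\end{cor}

\section{Proofs: preliminary lemmas}

Constants and $O_P$ bounds are uniform in $\theta\in\Theta$ and in the admissible values of $\lambda$. The first lemma is the argument of Brown and Low \cite{BL}.

\begin{lem}\label{white}
The Le Cam distance between (\ref{obs}) and (\ref{wn}) is at most $Cm^{1/2-H}$.
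\end{lem}
\begin{proof}
By sufficiency, (\ref{obs}) is equivalent to (\ref{wn}) with $X$ replaced by the step function $\bar X$ through the sampled values. Given $N$, the two Gaussian laws are within $\|X-\bar X\|_{L^2[1,2]}/\eps$ in total variation. The expectation of this quantity is at most $Cm^{-H}/\eps$.
\end{proof}

The next three lemmas serve the lower bound and involve no probability. Let $\HH=L^2(\R)\oplus L^2(\R)$ over $\mathbb C$, with points $z=(x,y)$. For $R>0$ let $\mathfrak A_R$ be the commutative Banach algebra of power series
\[
F(z)=\sum_{n\ge0}\langle F_n,z^{\otimes n}\rangle,\qquad\|F\|_R=\sum_nR^n\|F_n\|<\infty,
\]
where $F_n$ is a symmetric element of the Hilbert tensor power $\HH^{\otimes n}$. Polynomials in linear forms are dense in $\mathfrak A_R$. Its characters are therefore the evaluations at points of the ball $\|z\|\le R$, with the weak topology. Translations act isometrically by $(\tau_tF)(z)=F(z(\cdot+t))$.

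Let $\HH_L=L^2[-L,L]\oplus\overline{\operatorname{span}}\{d_s:|s|\le L\}$. We call $F$ \emph{$L$-local} if $F_n\in\HH_L^{\otimes n}$ for all $n$, and \emph{local} if this holds for some $L$. The local series form a dense, translation invariant subalgebra. For bounded $f$ with compact support put
\[
g_f(z)=\int f(s)(1+x(s))e^{-\langle d_s,y\rangle}ds,\qquad w=g_{1_{[0,1]}},\qquad\ell(z)=\langle d_{1/2}-d_{-1/2},y\rangle .
\]
These series are local, and $\|(g_f)_n\|\le C_f^{n+1}/n!$. Let $\mathcal I$ be the ideal of the local algebra generated, without taking closures, by the $g_f$ with $\int f=0$. We write $\equiv$ for congruence modulo $\mathcal I$. Since $\tau_tg_f=e^{\langle d_t,y\rangle}g_{f(\cdot-t)}$, the ideal is translation invariant, and
\begin{equation}\label{tw}
\tau_tw\equiv e^{\langle d_t,y\rangle}w .
\end{equation}
Let $\mathcal M$ be the set of common zeros of $\mathcal I$ in the ball $\|z\|\le R$. It is the maximal ideal space of $\mathfrak A_R/\overline{\mathcal I}$.

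\begin{lem}\label{spec}
Let $R^2<\EH$. For each $z\in\mathcal M$ there is a unique function $\varphi_z$, tending to $0$ at $\pm\infty$, such that
\[
1+x=e^{\varphi_z},\qquad\varphi_z(s)=\varphi_z(0)+\langle d_s,y\rangle,\qquad e^{\varphi_z(0)}=w(z).
\]
The map $z\mapsto\varphi_z(0)$ is weakly continuous on $\mathcal M$.
\end{lem}
\begin{proof}
The function $(1+x(s))e^{-\langle d_s,y\rangle}$ equals the constant $w(z)$ almost everywhere, and $w(z)\ne0$ because $x\in L^2$. This defines a function $\varphi$ up to an element of $2\pi i\Z$.

By (i), $\varphi$ is H\"older with constant $CR$. So each point of
\[
\mathcal O_z=\{s:\dist(\varphi(s),2\pi i\Z)\ge1\}
\]
has a neighbourhood of fixed length on which $|x|$ is bounded below. Hence $\mathcal O_z$ is covered by $J$ intervals of length $2$, where $J$ depends only on $R$ and $H$. On each component of the complement of $\mathcal O_z$, the point of $2\pi i\Z$ nearest to $\varphi$ is constant and lies within $C|x|$ of $\varphi$. Thus $\varphi$ has limits in $2\pi i\Z$ at $\pm\infty$. We normalize $\varphi(+\infty)=0$.

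Suppose $\varphi(-\infty)\ne0$. Then $\varphi$ differs from a kink by an element of $H^{1+a}(\R)$. The energy is continuous under such perturbations, and $C_c^\infty$ is dense in $H^{1+a}$. So $\EH\le\mathcal E(\varphi)=\|z\|^2\le R^2$, a contradiction.

Now let $z_j\to z$ weakly in $\mathcal M$, which is compact and metrizable. Then $w(z_j)\to w(z)$, and $\langle d_s,y_j\rangle\to\langle d_s,y\rangle$ locally uniformly in $s$. So there are integers $n_j$ with $\varphi_{z_j}-2\pi in_j\to\varphi_z$ locally uniformly. We must show that $n_j=0$ eventually.

Consider $0$ and the $J$ centres of the intervals covering $\mathcal O_{z_j}$. From any subsequence extract one along which their mutual distances are bounded or tend to infinity. Keep one centre $t_j^i$ in each cluster, with $t_j^0=0$, and extract again so that each $z_j(t^i_j+\cdot)$ converges weakly. The limits belong to $\mathcal M$, so their functions $\varphi$ tend to $0$ at both ends.

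For a large fixed $T$ and all large $j$, the intervals $[t^i_j-T,t^i_j+T]$ are therefore disjoint, they cover $\mathcal O_{z_j}$, and the point of $2\pi i\Z$ nearest to $\varphi_{z_j}$ is the same at the two ends of each. For $i=0$ that point is $2\pi in_j$. It does not change between the intervals, and it is $0$ at $+\infty$. Hence $n_j=0$.
\end{proof}

Fix an integer $n_0$ with $(n_0+1)(1-2a)>1$. By (ii) there is a real $y^*$ with $\langle d_s,y^*\rangle=s$ for $|s|\le L$. For $L$-local $F$, the power series $F^\flat(\xi)=F(0,\xi y^*)$ does not depend on the choice of $y^*$. We call $F$ \emph{flat} if $F^\flat(\xi)=O(\xi^{n_0+1})$.

Choose $f_0$ with $\int s^jf_0=1_{\{j=1\}}$ for $0\le j\le n_0$. Then $g_{f_0}\in\mathcal I$, $g_{f_0}^\flat=-\xi+O(\xi^{n_0+1})$ and $\ell^\flat=\xi$. Consequently
\begin{equation}\label{B0}
B^0=\ell+g_{f_0}\quad\text{is flat, and}\quad \ell\equiv B^0.
\end{equation}
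Finally, put $[F]_\rho^2=\sum_n(n+1)!\,\rho^{-n}\|F_n\|^2$.

\begin{lem}\label{key}
Let $R^2<\EH$. There are $L$, $C$ and finitely many $f_i$, with mean zero and support in $[-L,L]$, having the following property. For each $\rho\ge n_0/R^2$ there are flat $L$-local entire series $A$, $B$ and polynomials $Q_i$ such that, on all of $\HH$,
\[
\ell=\tau_{1/2}A-\tau_{-1/2}A+B+\sum_ig_{f_i}Q_i,\qquad[A]_\rho^2\le\frac C\rho,\qquad[B]_\rho^2\le C\rho^{3/2}e^{-\rho R^2}.
\]
\end{lem}
\begin{proof}
We use the following consequence of the Arens-Calder\'on theorem \cite[Ch.~III, \S6]{Gam}. If $w$ belongs to a commutative unital Banach algebra, and its Gelfand transform equals $e^{\phi}$ with $\phi$ continuous, then $w$ has a logarithm in the algebra with Gelfand transform $\phi$. By Lemma \ref{spec}, there is $\mathcal A^0\in\mathfrak A_R$ with $e^{\mathcal A^0}-w\in\overline{\mathcal I}$ and $\mathcal A^0(z)=\varphi_z(0)$ on $\mathcal M$.

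\emph{A local logarithm.} Take a local $P$ close to $\mathcal A^0$. Then $we^{-P}-1$ has small quotient norm, so $we^{-P}-1\equiv u$ for a local $u$ with $\|u\|_R$ small. The series $\mathcal A=P+\log(1+u)$ is local and satisfies $e^{\mathcal A}\equiv w$. It is close to $\mathcal A^0$, so it also equals $\varphi_z(0)$ on $\mathcal M$. In particular $\mathcal A(0)=0$.

Put $\mathcal B=\ell-\tau_{1/2}\mathcal A+\tau_{-1/2}\mathcal A$. This series vanishes on $\mathcal M$, and $e^{\mathcal B}\equiv1$ by (\ref{tw}). The series $Q=\sum_{n\ge0}\mathcal B^n/(n+1)!$ equals $1$ on $\mathcal M$, so it is invertible modulo $\overline{\mathcal I}$. By density there are a local $Q'$ and $\iota\in\mathcal I$ with $\|1-QQ'-\iota\|_R<1$. A Neumann series then inverts $Q$ modulo $\mathcal I$ in the local algebra. Since $\mathcal BQ=e^{\mathcal B}-1\equiv0$, we get $\mathcal B\in\mathcal I$.

Write $\mathcal A^\flat=\xi p_0(\xi)+O(\xi^{n_0+1})$ with a polynomial $p_0$, and add $g_{f_0}p_0(\ell)$ to $\mathcal A$. Now $\mathcal A$ is flat, and $\mathcal B$ is still in $\mathcal I$. So $\mathcal B=\sum_ig_{f_i}\mathcal Q_i$, a finite sum with local $\mathcal Q_i\in\mathfrak A_R$. None of these objects depends on $\rho$.

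\emph{Truncation.} Let $\mu=\rho R^2$ and $p=\lceil\mu\rceil$. Let $A$, $Q_i$ and $\mathcal B_{\le p}$ be the parts of $\mathcal A$, $\mathcal Q_i$ and $\mathcal B$ of degree at most $p$. Put $B=\mathcal B_{\le p}-\sum_ig_{f_i}Q_i$. The stated identity holds, and $A$ is flat. The series $B$ has no term of degree at most $p$, so it is flat too. For $r\ge1$,
\[
\|B_{p+r}\|\le C\sum_{j\le p}\frac{C^{p+r-j}}{(p+r-j)!}R^{-j}\le C'R^{-p}\frac{C^r}{r!}.
\]
Since $(p+r+1)/\rho\le C(1+r)$, Stirling's formula gives
\[
[B]_\rho^2\le C\frac{(p+1)!}{\mu^p}\sum_{r\ge1}\frac{C^r(1+r)^r}{r!^2}\le C\mu^{3/2}e^{-\mu}.
\]
Likewise
\[
[A]_\rho^2\le C\sum_{1\le n\le p}\frac{(n+1)!}{\mu^n}\le C\sum_{1\le n\le p}n^{3/2}e^{-n}(n/\mu)^n\le \frac C\mu .\qedhere
\]
\end{proof}

\begin{lem}\label{bessel}
If $F$ is flat and $L$-local, and $U$ is bounded with compact support, then for every $n$
\[
\Big\|\int U(t)\,\tau_tF_n\,dt\Big\|\le C_L\|U\|\,\|F_n\| .
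\]
\end{lem}
\begin{proof}
A linear combination $u$ of the $d_s$, $|s|\le L$, has the form $-I^a_+g$, where $g$ is a step function on $[-L,L]$. Moreover $\int g=\langle u,y^*\rangle$. For two such vectors, the Hermitian product is
\[
(u,\tau_t\tilde u)=c_a\iint g(s)\overline{\tilde g(s')}\,|t+s'-s|^{2a-1}ds\,ds'.
\]
By (ii) and a cutoff, $|\int gf|\le C_L\|u\|\,\|f\|_{C^1[-L-1,L+1]}$. Apply this in both variables to $|t+s'-s|^{2a-1}-|t|^{2a-1}$.

It follows that, for large $|t|$, the compression $M_t$ of $\tau_t$ to $\HH_L$ is within $C|t|^{2a-2}$, in operator norm, of the rank one operator $M^0_t$ with form $c_a|t|^{2a-1}\langle u,y^*\rangle\overline{\langle\tilde u,y^*\rangle}$. The first summand of $\HH_L$ contributes nothing for $|t|>2L$.

Once both operators have norm at most $1/2$, their $n$-th tensor powers differ by at most $Cn2^{1-n}|t|^{2a-2}$. By flatness $(F_n,(M_t^0)^{\otimes n}F_n)=0$ for $n\le n_0$. For $n>n_0$, its modulus is at most $C|t|^{(2a-1)(n_0+1)}\|F_n\|^2$. Both powers of $|t|$ are integrable at infinity. Therefore $\int|(F_n,\tau_tF_n)|\,dt\le C_L\|F_n\|^2$, and Young's inequality concludes.
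\end{proof}

The last two lemmas serve the upper bound. In them $\LL^{22}\le\lambda\le Ck\log k$. Let $\kappa$ be a fixed smooth complex function, with compact support in $[0,\infty)$ and integral $1$. Put $\varphi_\kappa(s)=\int_{-\infty}^{-s}\kappa$ and $y_\kappa=-D^a_-\varphi_\kappa'$. The function $y_\kappa$ vanishes on $[0,\infty)$, and $|y_\kappa(u)|+|y_\kappa'(u)|\le C(1+|u|)^{-1-a}$.

\begin{lem}\label{dec}
There is a random $g_0=\theta\sqrt\lambda\,\bar V+P_0$, belonging to $\mathcal G$ with probability tending to one, such that for $h\to0$
\[
\|\Phi*\kappa_h-\Xi-g_0\|_{L^\infty(I)}=O_P\big(\sqrt\lambda(\eps+h)\big),
\]
where
\[
\Xi_t=\int\varphi_\kappa\Big(\frac{s-t}h\Big)dN_s+\zeta_t,\qquad\zeta_t=\sqrt\lambda\,\eps\,h^{-H-1/2}\int y_\kappa\Big(\frac{u-t}h\Big)dW_u .
\]
The primitive of $\zeta$ on $I$ is uniformly $O_P(\sqrt\lambda\,\eps)$.
\end{lem}
\begin{proof}
All bounds below hold on a fixed neighbourhood of $I$. The derivative of $N^H$ is $u^aI^a_+[s^{-a}dq](u)$. Hence $I_+^{1-a}[u^{-a}dN^H](t)=\int_0^ts^{-a}dq_s$ for almost every $t$. Integration by parts gives $q_t=\int_0^t\Lambda(t,u)\,dN^H_u$.

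Put $V=\mathcal K_1X$ and $S(t)=\int_0^{5/4}(1-\chi(u))\Lambda(t,u)\,dN^H_u$. The substitution $u=t-r$ shows that $V'=\mathcal K_1X'+\mathcal K_2X$. Thus, almost everywhere,
\begin{equation}\label{inv}
q=V'-\mathcal K_2X-\theta V+S .
\end{equation}

We have $\partial_t\Lambda=-a(t/u)^a(t-u)^{-1-a}/\Gamma(1-a)$. So $S$ is analytic for $\operatorname{Re}t>5/4$. On compact subsets of that half-plane, an integration by parts gives
\[
|S'|\le C\int_0^{5/4}u^{-1-a}|N^H_u|\,du=O_P(1).
\]
Kolmogorov's criterion gives $\|X\|_\infty=O_P(1)$, and Doob's inequality gives $\|q\|_\infty=O_P(1)$. The operators $\mathcal K_i$ map bounded functions to $(1-a)$-H\"older functions. By (\ref{inv}), $V'$ has oscillation $O_P(1)$. Since $V$ is $O_P(1)$, so are $V'$ and $S$, and
\begin{equation}\label{rough}
V'-q\ \text{ is $(1-a)$-H\"older with constant }O_P(1).
\end{equation}

The processes $\mathcal K_i\dot W$ are continuous, and their laws do not depend on $m$, $\lambda$ or $\theta$. Hence
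\begin{equation}\label{Vbar}
\|\bar V-V\|_\infty=O_P(\eps),\qquad\|\bar V'\|_\infty=O_P(1).
\end{equation}
Since $b_1(t,t)=1/\Gamma(1-a)$, the process $\mathcal K_1\dot W$ differs by a $C^1$ process from the fBm
\[
\mathsf B_t=\frac1{\Gamma(1-a)}\int\big[(t-u)_+^{-a}-(-u)_+^{-a}\big]dW_u .
\]
So (\ref{inv}) yields
\[
\Phi=N+\sqrt\lambda\,\eps\,\mathsf B'+\sqrt\lambda(\theta V-S)+O_P(\sqrt\lambda\,\eps),
\]
with a continuous remainder.

Convolve with $\kappa_h$. The first two terms give $\Xi$, with $\zeta=\sqrt\lambda\,\eps\,(\mathsf B*\kappa_h)'$, and this also proves the last assertion. The third term changes by $O_P(\sqrt\lambda h)$. Finally, by analyticity, $-\sqrt\lambda S$ is within $O_P(\sqrt\lambda e^{-c\LL^2})$ of some $P_0\in\mathcal P$, and $\|P_0\|_\infty=O_P(\sqrt\lambda)=o_P(m)$.
\end{proof}

For a real function $D$ on $I$, write $\eta(D)^2=\int_I\dist(D(t),\Z)^2dt$.

\begin{lem}\label{ident}
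With probability tending to one, every $D=u\bar V+P$ with $u\in\R$, $P\in\mathcal P$ and $\eta(D)\le\LL^{-71}$ satisfies, for some integer $j$,
\[
|u|+\|D'\|_\infty+\|D-j\|_\infty\le\LL^{71}\eta(D).
\]
\end{lem}
\begin{proof}
Let $b=\LL^{-21}$, and let $\Delta^2$ be the second difference of step $b$ at $3/2$. By (\ref{rough}) and (\ref{Vbar}),
\[
\Delta^2\bar V=\int_{3/2}^{3/2+b}(q_{t+b}-q_t)\,dt+o_P(b^{3/2}).
\]
As $\lambda b\to\infty$, the variable $b^{-3/2}\Delta^2\bar V$ converges in law to a nondegenerate normal one. So, with probability tending to one, $|\Delta^2\bar V|\ge b^{3/2}/\LL$ and $\|\bar V\|_\infty+\|\bar V'\|_\infty\le\LL$.

Suppose that $\|\bar V-P\|_\infty\le b^2$ for some $P\in\mathcal P$. Markov's inequality for polynomials then gives $|\Delta^2\bar V|\le C\LL^9b^2$, a contradiction. Hence $\bar V$ is at distance at least $\LL^{-42}$ from $\mathcal P$.

Let $\omega$ be the oscillation of $D$, which we may assume positive. Then $|u|\le\LL^{42}\omega$, and Markov's inequality gives $\|D'\|_\infty\le C\LL^{47}\omega$. By a change of variables,
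\[
\eta(D)^2\ge\frac1{\|D'\|_\infty}\int_{D(I)}\dist(x,\Z)^2dx\ge c\,\LL^{-47}\min(1,\omega^2).
\]
Thus $\omega\le C\LL^{47/2}\eta(D)$. Also, $D$ comes within $2\eta(D)$ of an integer. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We work in the model (\ref{wn}).

\emph{Step 1: scores from chaos expansions.} For purely imaginary $\psi\in L^2[1,2]$, put
\[
\Psi=e^{\int\psi\,dY},\qquad\phi(s)=\lambda^{-1/2}\int_1^2\psi(t)G_\theta(t,s)\,dt,\qquad e=(e_1,e_2)=\big(\sqrt\lambda(e^\phi-1),\ \eps\psi\big).
\]
Thus $e\in L^2[0,3]\oplus L^2[1,2]$. Let $\mathsf I_n$ denote multiple integrals with respect to $(q,W)$. The exponential formula (see \cite{LP} for the Poisson part) reads $\Psi/\E\Psi=\sum_n\mathsf I_n(e^{\otimes n})/n!$. For $\Sigma=\sum_n\mathsf I_n(F_n)$ it gives
\begin{equation}\label{fock}
\E[\Sigma\Psi]=\E\Psi\cdot\sum_n\langle F_n,e^{\otimes n}\rangle,\qquad\E|\Sigma|^2\le\sum_nn!\,\|F_n\|^2 .
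\end{equation}
On the other hand, $\log\E\Psi=\lambda\int(e^\phi-1-\phi)+\frac{\eps^2}2\int\psi^2$, so that
\begin{equation}\label{der}
\partial_\theta\E\Psi=\E\Psi\cdot\int_0^2e_1(s)\,\sqrt\lambda\,\partial_\theta\phi(s)\,ds .
\end{equation}

Fix a smooth $\chi_0$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,2]$. For each $s$ put $f=\chi_0\,\partial_\theta G_\theta(\cdot,s)$ and
\[
g=t^{-a}(f'-\theta f)=t^{-a}\big(\chi_0G_\theta+\chi_0'\partial_\theta G_\theta\big)(t,s).
\]
This function is absolutely continuous, and $|g'(t)|\le Cs^{-a}(t-s)_+^{a-1}$. Hence $v_s=t^aI_+^{1-a}g'$ vanishes on $[0,1/2]$ and satisfies $|v_s|\le Cs^{-a}$ on $[0,2]$.

The function $\int_0^tG_\theta(t,u)v_s(u)\,du$ vanishes at $0$ and solves $F'-\theta F=t^aI^a_+[u^{-a}v_s]=t^ag$. It therefore equals $f$. Consequently
\begin{equation}\label{vs}
\partial_\theta\phi(s)=\int_{1/2}^2v_s\phi .
\end{equation}

Say that a function of $\psi$ has \emph{cost} at most $K$ if it equals $\sum_n\langle F_n,e^{\otimes n}\rangle$ for all $\psi$, with $\sum_n(n+1)!\,\|F_n\|^2\le K$. We will prove the following, with tensors that are linear and continuous in $v$:
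\begin{equation}\label{claim}
\text{if }|v|\le1,\text{ then }\sqrt\lambda\int_{1/2}^2v\phi\ \text{ has cost at most }C\,r_m(E)^{-2}.
\end{equation}

Assume (\ref{claim}), apply it to $v_s$, and regard $s$ as one more tensor variable. Since $\int_0^2s^{-2a}ds<\infty$, formulas (\ref{fock})--(\ref{vs}) provide a variable $\Sigma_\theta$ such that
\[
\partial_\theta\E\Psi=\E[\Sigma_\theta\Psi]\quad\text{for all }\psi,\qquad \E|\Sigma_\theta|^2\le Cr_m(E)^{-2}.
\]
Linear combinations of the $\Psi$ that are bounded by $1$ suffice to compute total variation distances. With Lemma \ref{white}, the laws of (\ref{obs}) thus satisfy
\[
\|\mathbb P_\theta-\mathbb P_{\theta'}\|_{TV}\le C|\theta-\theta'|/r_m(E)+Cm^{1/2-H}.
\]
The theorem follows by taking $|\theta-\theta'|=2c\,r_m(E)$ with $c$ small.

It remains to prove (\ref{claim}). The function in (\ref{claim}) is the pairing of $e_2$ with $\eps^{-1}\int_{1/2}^2 G_\theta(\cdot,u)v(u)\,du$. So its cost is always at most $C\eps^{-2}$. The other bounds need a localization.

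\emph{Step 2: localization.} Choose $R$ and $\delta\in(0,1)$ with $E(1+\delta)^2<R^2<\EH$. The substitution $u=s+(t-s)r$ gives
\[
G_\theta(t,s)=\frac{(t-s)_+^a}{\Gamma(1+a)}+(t-s)_+^{1+a}\gamma_\theta(t,s),
\]
with $\gamma_\theta$ smooth on $(0,\infty)^2$. The contribution $\phi_1$ of the second term to $\sqrt\lambda\phi$ has $H^2[1/8,4]$ norm at most $C\|\psi\|$.

Let $J\subset[1/4,3]$ be an interval of small length $3l$. Let $f$ be $\phi_1'$ times a cutoff at scale $l$ that equals $1$ on $J$. Then $\|f\|\le Cl^{1/2}\|\psi\|$ and $\|f'\|\le Cl^{-1/2}\|\psi\|$. By (ii), $\|D^a_-f\|\le Cl^{1/2-a}\|\psi\|$. Fix $l$ so small that the linear map $T\psi=\psi-D^a_-f$ has norm at most $1+\delta$. Then
\begin{equation}\label{straight}
\sqrt\lambda\,(\phi(s)-\phi(s'))=\langle d_s-d_{s'},T\psi\rangle,\qquad s,s'\in J .
\end{equation}

Since $\phi=0$ on $[2,3]$, we may integrate by parts and use a partition of unity. This writes $\int_{1/2}^2 v\phi$ as a fixed number of terms $\int U\phi'$. Each $U$ is linear in $v$, has a bounded Lipschitz norm, and is supported in the middle third of such an interval $J$.

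\emph{Step 3: rescaling.} Put
\[
h=k^{-1}\min(1,\rho)^{1/(2H)},\qquad\rho_1=\lambda h,\qquad\rho_2=\lambda\eps^2h^{-2H}.
\]
For $\lambda\le k$ we have $\rho_1\le\rho_2=1$. For $\lambda>k$ we have $\rho_1=\rho_2=\rho$. Define $\varphi(t)=\phi(ht)$ and $U_h(t)=U(ht)$, and let $z=(x,y)$ be given by
\[
x(t)=(e^{\varphi(t)}-1)1_{[0,3]}(ht),\qquad y(t)=\lambda^{-1/2}h^{1+a}\,T\psi(ht).
\]
The maps $e_1\mapsto x$ and $e_2\mapsto y$ are linear, with norms at most $\rho_1^{-1/2}$ and $(1+\delta)\rho_2^{-1/2}$. Also $\|U_h\|^2\le C/h$ and $\|U_h'\|^2\le Ch$.

By (\ref{straight}), $\varphi(t)-\varphi(t')=\langle d_t-d_{t'},y\rangle$ on $J/h$. Let $L$ be fixed, $m$ large, and $t$ in the support of $U_h$. It follows that
\begin{equation}\label{van}
\tau_t\ell(z)=\varphi(t+\tfrac12)-\varphi(t-\tfrac12),\qquad\tau_tg_f(z)=e^{\varphi(t)}\int f\quad\text{if }\operatorname{supp}f\subset[-L,L].
\end{equation}
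Hence
\begin{equation}\label{split}
\sqrt\lambda\int U\phi'=\sqrt\lambda\int U_h(t)\,\tau_t\ell(z)\,dt-\sqrt\lambda\,\big\langle I^a_+(U_h-U_h*1_{[-1/2,1/2]}),y\big\rangle .
\end{equation}
Since $|\omega|^{-a}\,|1-2\sin(\omega/2)/\omega|\le C|\omega|$, the last term has cost at most $C\lambda h/\rho_2\le C$.

\emph{Step 4: two representations.} By (\ref{van}), we may replace $\ell$ in (\ref{split}) by the series $B^0$ of (\ref{B0}). This series has no constant term, each of its terms contains $x$ at most once, and $\|B^0_n\|\le C^{n+1}/n!$. Since $\rho_2\ge\max(1,\rho_1)$, Lemma \ref{bessel} bounds the cost of (\ref{split}) by
\[
C+C\lambda\|U_h\|^2\rho_1^{-1}\sum_{n\ge1}(n+1)!\,(1+\delta)^{2n}\|B^0_n\|^2\le Ch^{-2}.
\]
Together with the bound $C\eps^{-2}$, this proves (\ref{claim}) for $\lambda\le k$. It also proves it whenever $\rho$ is bounded.

For large $\rho$, apply Lemma \ref{key} with $\rho'=\rho/(1+\delta)^2$. By (\ref{van}), the first term on the right of (\ref{split}) equals
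\[
\sqrt\lambda\int\big[U_h(t-\tfrac12)-U_h(t+\tfrac12)\big]\tau_tA(z)\,dt+\sqrt\lambda\int U_h(t)\,\tau_tB(z)\,dt .
\]
By Lemma \ref{bessel}, its cost is at most
\[
C\lambda\big(h[A]_{\rho'}^2+h^{-1}[B]_{\rho'}^2\big)\le C\big(1+k^2\rho^{5/2}e^{-\rho'R^2}\big)\le C\big(1+k^2e^{-E\rho}\big).
\]
This proves (\ref{claim}) and the theorem. \qed

\subsection{Proof of Theorem \ref{upper}}

By Lemma \ref{white} we may work in the model (\ref{wn}). We use $\hat\theta_1$ if $\rho\le\LL^{-290}$, and $\hat\theta_2$ otherwise. We work on the events of Lemmas \ref{dec} and \ref{ident}.

We use the following observation twice. Suppose that the primitive of a process $f$ on $I$ has mean square at most $C\nu^2$ at every point. Integration by parts then gives, simultaneously for all Lipschitz $F$,
\begin{equation}\label{ibp}
\Big|\int_IfF\Big|\le O_P(\nu)\,(\|F\|_\infty+\|F'\|_\infty).
\end{equation}

\emph{Least squares modulo one.} Let $\rho\le\LL^{-290}$. Then $\lambda h\le\LL^{-144}$, and $\nu=\sqrt\lambda(\eps+h)$ is at most a negative power of $m$. The stationary Gaussian process $\zeta$ has variance at most $C\LL^{-146}$ and is smooth at the scale $h\ge c/m$. So $\|\zeta\|_\infty=O_P(\LL^{-72})$.

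The set $\mathcal N=\{t\in I:N_t\ne N_{t-h}\}$ has measure $O_P(\LL^{-144})$. Outside it, $\Xi-\zeta$ is an integer. Put $\tilde\Xi=\Phi*\kappa_h-g_0=\Xi+O_P(\nu)$ and $D=g_0-\hat g$. We have
\[
\int_I\Upsilon(\tilde\Xi+D)\le\int_I\Upsilon(\tilde\Xi)=O_P(\LL^{-144}).
\]
Hence $\eta=\eta(D)=O_P(\LL^{-72})$. By Lemma \ref{ident}, after subtracting an integer from $D$,
\[
\|D\|_\infty+\|D'\|_\infty\le\LL^{71}\eta=o_P(1).
\]
The second order Taylor expansion of $\Upsilon$ is exact outside $\mathcal N$. Therefore
\begin{equation}\label{taylor}
0\ge\int_I\Upsilon'(\tilde\Xi)D+\eta^2-C|\mathcal N|\,\LL^{142}\eta^2=\int_I\Upsilon'(\tilde\Xi)D+(1-o_P(1))\eta^2 .
\end{equation}

With probability tending to one, $\Upsilon'(\tilde\Xi)=2\zeta+\Delta+O_P(\nu)$, where $\Delta_t=\Upsilon'(\Xi_t)-\Upsilon'(\zeta_t)$. The symmetry of $\kappa$ makes $\Xi_t-\zeta_t$ symmetric in law modulo one. As $\Upsilon'$ is odd, $\E\Delta_t=0$.

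Given $W$, the variable $\Delta_t$ is bounded, depends only on the jumps in $[t-h,t]$, and is nonzero with probability at most $\lambda h$. So its integral over a subinterval of $I$ has conditional variance at most $C\lambda h^2$.

The conditional mean of $\Delta_t$ is a fixed function of $\zeta_t$, bounded by $C\lambda h$. Gebelein's inequality states that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables. The correlation of $\zeta$ has absolute integral $O(h)$. So the integral of the conditional mean has variance at most $C(\lambda h)^2h\le C\lambda h^2$.

Thus (\ref{ibp}) applies to $\Delta$. By Lemma \ref{dec}, its conclusion also holds for $\zeta$. Now (\ref{taylor}) gives $\eta=O_P(\LL^{71}\nu)$, and Lemma \ref{ident} gives
\[
|\hat\theta_1-\theta|=O_P\big(\LL^{142}(\eps+h)\big).
\]

\emph{The kink estimator.} Here $h=1/k$ and $e^{E\rho}\le k^\beta$. Put
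\[
\nu^2=\rho k^{-1}e^{E\rho},\qquad Z_t=e^{2\pi in\Xi_t}/\E e^{2\pi in\Xi_t}.
\]
The denominator of $Z_t$ is the normalization used in $\mathcal Z_t$. With $x=e^\varphi-1$, the exponential formula gives
\[
\E Z_t\overline{Z_{t'}}=e^{\rho\,c(k(t-t'))},\qquad c(r)=\int\big[x(s-r)\overline{x(s)}+y(s-r)\overline{y(s)}\big]ds .
\]
We have $|c|\le\mathcal E(\varphi)\le E$, and $c$ is integrable. Hence $\E|Z_t|^2\le e^{E\rho}$, and (\ref{ibp}) applies to $Z-1$.

By Lemma \ref{dec}, $\tilde Z=\mathcal Ze^{-2\pi ing_0}$ equals $Z(1+O_P(\sqrt\lambda/k))$. So $\int_I|\tilde Z-Z|=O_P(\nu)$. Let $D=n(g_0-\hat g)$ and $\eta=\eta(D)$. The definition of $\hat g$ gives
\begin{equation}\label{basic}
8\eta^2\le\int_I(1-\cos2\pi D)\le\operatorname{Re}\int_I(\tilde Z-1)(e^{2\pi iD}-1).
\end{equation}

We first show that, for some $c>0$,
\begin{equation}\label{unif}
\sup_{|u|\le C\sqrt\lambda,\ P\in\mathcal P,\ \|P\|_\infty\le Cm}\Big|\int_I(Z_t-1)e^{2\pi i(u\bar V(t)+P(t))}dt\Big|=O_P(k^{-c}).
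\end{equation}
Put $\delta=(1-\beta)/5$, $b=k^{\delta-1}$ and $M=k^{\beta+\delta}$. Cut the line into blocks of length $b$. For each $t$, let $\underline t$ be the left end of the block preceding that of $t$. By (\ref{Vbar}), replacing $\bar V(t)$ by $\bar V(\underline t)$ changes the integral by $O_P(\sqrt\lambda\,b\,k^{\beta/2})=O_P(\sqrt\rho\,k^{-3\delta/2})$.

Let $(\mathcal F_t)$ be the filtration of $N$ and of the increments of $W$. Both $Z$ and $\bar V$ are adapted to it. The jumps before $\underline t$ contribute a factor $1$ to $Z_t$, so
\[
\E\big|\E[Z_t|\mathcal F_{\underline t}]-1\big|^2\le\exp\Big(\rho\int_{-\infty}^{-k^\delta}|y|^2\Big)-1\le C\rho k^{-2H\delta}.
\]
Define
\[
\Delta_t=Z_t1_{\{|Z_t|\le M\}}-\E\big[Z_t1_{\{|Z_t|\le M\}}\,\big|\,\mathcal F_{\underline t}\big].
\]
Then $\E|Z_t-1-\Delta_t|\le2k^{-\delta}+C\sqrt\rho\,k^{-H\delta}$, so we may replace $Z_t-1$ by $\Delta_t$.

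For fixed $(u,P)$, the integrals over the even blocks are now martingale differences bounded by $2Mb$. The same holds for the odd blocks. The event $\int_I\E[|Z_t|^2|\mathcal F_{\underline t}]\,dt\le M$ has probability at least $1-k^{-\delta}$ and does not depend on $(u,P)$. On it, the predictable variations are at most $Mb$.

Freedman's inequality \cite{Fre} concerns real martingales with increments bounded by $K$. It bounds by $\exp(-r^2/(2v+2Kr))$ the probability of exceeding $r$ while the predictable variation is at most $v$. Apply it to real and imaginary parts with $r=k^{-\delta}$. This gives $\exp(-ck^{1-\beta-4\delta})=\exp(-ck^\delta)$.

The pairs $(u,P)$ have an $m^{-2}$-net with $\exp(O(\LL^3))$ points. Passing to the net changes the integral by $O_P(Mm^{-2})$. A union bound proves (\ref{unif}).

By (\ref{basic}) and (\ref{unif}), $\eta$ is $O_P$ of a negative power of $m$. So Lemma \ref{ident} applies to $D$, and (\ref{ibp}) turns (\ref{basic}) into $\eta^2\le O_P(\nu)\LL^{71}\eta$. Using Lemma \ref{ident} once more,
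\[
|\hat\theta_2-\theta|=O_P\big(\LL^{142}\nu/\sqrt\lambda\big)=O_P\big(\LL^{142}k^{-1}e^{E\rho/2}\big).
\]
For $\rho>1$ this is the required bound. For $\LL^{-290}<\rho\le1$ it suffices to note that $r_m(E)\ge k^{-1}\LL^{-290}$. The theorem holds with $C_0=433$. \qed

\section{Discussion}

\begin{enumerate}
\item Under the conditions of Theorem \ref{upper}, a bounded window suffices for consistency, even with measurement errors. This corresponds to $\alpha=1$ in the notation of \cite{ABRT}. Their choice $\lambda=m\ln2$ falls under part 3 of Corollary \ref{cor}, where the noisy observations on $[1,2]$ do not suffice.

\item Complex values in (\ref{energy}) can matter, as the same functional at $H=1/2$ shows. There $\mathcal E(\varphi)\ge2|\int(e^\varphi-1)\varphi'|=4\pi|n|$. The value $4\pi$ is approached by letting $e^\varphi$ run along the loop of the Szeg\H{o} curve $|we^{1-w}|=1$, at speed $|\varphi'|=|e^\varphi-1|$. Purely imaginary kinks have energy at least $16$. We have no closed form for $\EH$ when $H>1/2$.

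\item For $\lambda\sim\beta k\log k/\EH$ with $1\le\beta\le2$, we prove only the lower bound $k^{-1+\beta/2-o(1)}$. The threshold for consistency is thus located within a factor of two, whereas the threshold for accuracy $o(\lambda^{-1/2})$ is exact. The logarithmic factors have not been optimized.

\item The lower bound uses that the observation window stays away from the origin, where the kernel of $N^H$ is singular. It does not cover additional observations near time $0$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABRT} H. Araya, N. Bahamonde, T. Roa and S. Torres. Statistical inference in fractional Poisson Ornstein-Uhlenbeck process. arXiv:1712.05066, 2017.
\bibitem{BTT} K. Bertin, S. Torres and C. A. Tudor. Maximum-likelihood estimators and random walks in long memory models. \emph{Statistics} 45, 2011.
\bibitem{BDY} P. J. Brockwell, R. A. Davis and Y. Yang. Estimation for nonnegative L\'evy-driven Ornstein-Uhlenbeck processes. \emph{J. Appl. Probab.} 44, 2007.
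\bibitem{BL} L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 1996.
\bibitem{DH} C. Duval and M. Hoffmann. Statistical inference across time scales. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{Fre} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{FS} J. Fr\"ohlich and T. Spencer. The Kosterlitz-Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{GG} F. Gamboa and E. Gassiat. Blind deconvolution of discrete linear systems. \emph{Ann. Statist.} 24, 1996.
\bibitem{Gam} T. W. Gamelin. \emph{Uniform Algebras}. Prentice-Hall, 1969.
\bibitem{GG2} E. Gassiat and E. Gautherat. Speed of convergence for the blind deconvolution of a linear system with discrete random input. \emph{Ann. Statist.} 27, 1999.
\bibitem{GH} A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.} 35, 2007.
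\bibitem{KLB} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5, 2002.
\bibitem{Las} N. Laskin. Fractional Poisson process. \emph{Commun. Nonlinear Sci. Numer. Simul.} 8, 2003.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. \emph{Bernoulli} 5, 1999.
\bibitem{RTT} L. Rifo, S. Torres and C. A. Tudor. Comparative estimation for discrete fractional Ornstein-Uhlenbeck process. \emph{Stoch. Models} 29, 2013.
\bibitem{Wan} X.-T. Wang, Z.-X. Wen and S.-Y. Zhang. Fractional Poisson process (II). \emph{Chaos Solitons Fractals} 28, 2006.
\end{thebibliography}

\end{document}
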